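# Efficiency of the Targeted Highly Adaptive Lasso with Nearly $(\log n)^4$ Arbitrarily Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Highly Adaptive Lasso minimum loss estimator (HAL-MLE) and its targeted version (T-HAL-MLE) when the number $d$ of covariates grows with the sample size $n$ and their joint distribution is unrestricted. The usual efficiency proofs need an $L^2$-rate faster than $n^{-1/4}$, which the known bounds stop providing once $d$ exceeds the order $\log n$. We show that this rate persists for $d\le(\log n)^{4-\kappa}$, for any fixed $\kappa\in(0,4)$. We assume a Lipschitz loss with quadratic curvature, uniformly bounded fits, and a valid deterministic bound on the sectional variation norm, which may grow like any power of $\log n$.

In the same range, the T-HAL-MLE of the treatment specific mean is asymptotically efficient, uniformly over covariate distributions. This requires bounded outcomes, strong positivity, and such variation bounds on the outcome regression and the logit of the propensity score. If the inverse propensity score also obeys the bound, the same fit is efficient for every smooth average of the outcome regression whose Riesz representer obeys it.

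The main step is an approximation theorem. Under any distribution, all HAL basis functions lie within $L^2$-distance $\epsilon$ of one linear space of dimension $\exp(d^{1/4+o(1)})$, even when $\epsilon$ is polynomially small in $d$. We do not show that the exponent $4$ is optimal. We do show that extending the rate to all powers of $\log n$ would give a superlogarithmic lower bound in Arthur–Merlin communication complexity.

**Key words:** Asymptotically efficient estimator, communication complexity, dependent covariates, growing dimension, Highly-Adaptive-Lasso MLE, Kolmogorov width, sectional variation norm, targeted minimum loss estimation.

## 1 Introduction

We consider efficient plug-in estimation in models that restrict regression functions through their sectional variation norm and leave the covariate distribution free. In such models the HAL-MLE converges faster than $n^{-1/4}$ in every fixed dimension (van der Laan, 2017), so that second order remainders are negligible.

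Van der Laan (2019) added the efficient influence curve equation as a constraint. The resulting T-HAL-MLE is efficient for its target. It is also efficient for other parameters, provided that it is undersmoothed and its selected basis functions approximate their gradients. Related efficiency theorems are given by Qiu et al. (2021), van der Laan et al. (2023) and García Meixide et al. (2026).

The appeal of this theory is its weak dependence on dimension, so it is natural to ask how many covariates it can accommodate. The existing bounds allow few, even if their constants are ignored.

- The bound $n^{-2/3}(\log n)^d$ on the squared error (Bibaut and van der Laan, 2019; see also Fang et al., 2021) is $o(n^{-1/2})$ only for $d<\log n/(6\log\log n)$.
- The bound $n^{-1/2-c/d}$ of van der Laan (2017) gives no gain over $n^{-1/2}$ when $d/\log n\to\infty$.
- The Vapnik–Chervonenkis bound $(d/n)^{1/2}$ never suffices.

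One might expect a real obstruction at $d\asymp\log n$, since beyond it even binary covariates have more interaction terms than there are observations. We show that there is none. Under the conditions of Section 2, the rate and both kinds of efficiency hold up to $d=(\log n)^{4-\kappa}$, whatever the dependence among the covariates. No condition on the selected basis functions is needed.

The reason is Theorem 1. For each covariate distribution, a linear space of dimension $n^{o(1)}$ approximates all the basis functions. The noise inside this space is negligible because its dimension is small. The noise outside it is negligible because the residual of each basis function is small.

For independent covariates, low order interactions provide approximations of this kind (Blais et al., 2010). Dependence is the difficulty. A basis function is a function of the number of coordinates that fall below its knot. A low degree polynomial that is accurate for small counts is enormous for large ones, and under dependence large counts need not be rare.

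The earlier work on this approximation problem comes from theoretical computer science and concerns binary covariates.

- Chebyshev polynomials give a space whose log-dimension is about $d^{1/2}$. This is optimal in the supremum norm (Klivans and Sherstov, 2010).
- Diakonikolas et al. (2025) reach the exponent $1/3$ for the related problem of distribution-free agnostic learning.
- Closest to our result, Bottesch et al. (2015) give a quantum protocol of cost about $d^{1/4}$ for set disjointness with independent inputs and a fixed error probability.

A fixed error is not enough here. We need an error well below $d^{-1/2}$, and an average-case error cannot be reduced by repetition. Theorem 1 attains the exponent $1/4+o(1)$ at polynomially small error, and it covers continuous covariates. Its proof adapts the moment method of Kelley and Meka (2023) and Kelley et al. (2024), with a peeling step in the spirit of Abboud et al. (2024).

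The article is organized as follows. Section 2 defines the estimation problem and the estimators. Section 3 proves the approximation theorem, and Section 4 derives the rate of convergence. Sections 5 and 6 establish efficiency for the target parameter and for other parameters. Section 7 gives lower bounds, and Section 8 is a discussion. The Appendix records two consequences for Boolean functions.

## 2 The estimation problem and the estimators

### 2.1 Functional estimation problem

Let $O_1,\dots,O_n$ be independent with law $P_0$ and empirical measure $P_n$. Let $X=X(O)\in[0,1]^d$ be the covariate vector. Its distribution is arbitrary, and both $d$ and $P_0$ may depend on $n$.

**Parameter space.** For $u\in[0,1]^d$, let $\phi_u(x)=I(x_j\ge u_j\text{ for all }j)$. A coordinate with $u_j=0$ imposes no condition, so these basis functions include the constant and interactions of every order. A cadlag function with finite sectional variation norm can be written as
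$$Q=\int\phi_u\,d\nu(u),$$
where the signed measure $\nu$ has total variation $\|Q\|_v^*$ (Gill et al., 1995). Since $\phi_u\phi_{u'}=\phi_{u\vee u'}$, the norm is submultiplicative. Fix $B\ge3$ and put
$$\mathcal Q(C)=\{Q:\|Q\|_v^*\le C,\ \|Q\|_\infty\le B\}.$$

**Loss function.** Let $L(Q)(O)=l(O,Q(X))$, let $Q_0\in\mathcal Q(C)$, and write $d_0(Q,Q_0)=P_0L(Q)-P_0L(Q_0)$. We assume that, for $y,y'\in[-B,B]$ and $Q\in\mathcal Q(C)$,
$$|l(o,y)-l(o,y')|\le M_1|y-y'|,\qquad P_0(Q-Q_0)^2\le M_2\,d_0(Q,Q_0).\tag{1}$$

**Estimators.** The HAL-MLE minimizes $P_nL(Q)$ over $\mathcal Q(C)$. A T-HAL-MLE minimizes it over the members of $\mathcal Q(C)$ that also solve an estimating equation. It suffices to place knots on the product grid generated by $0$ and the observed coordinate values. As usual, we ignore questions of measurability.

**Growth condition.** Fix $\kappa\in(0,4)$ and let $\alpha=\kappa^2/32000$. Our asymptotic statements assume
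$$d\le(\log n)^{4-\kappa},\qquad 5\le C\le\exp\{(\log n)^\alpha\}.\tag{2}$$
In particular, $C$ may grow like any power of $\log n$. The constants hidden in $\lesssim$ never depend on $n$, $d$, $C$ or the covariate distribution.

### 2.2 An example: the treatment specific mean

Let $O=(W,A,Y)$, with $W\in[0,1]^{d-1}$, $A\in\{0,1\}$ and $Y\in[0,1]$. Put $X=(A,W)$. Functions of $(a,w)$ are extended to the cube by making them constant in $a\in[0,1)$. Define
$$Q_0=E_0(Y\mid A,W)\in[0,1],\qquad g_0(a\mid W)=P_0(A=a\mid W),\qquad G_0=\operatorname{logit}g_0(1\mid\cdot).$$

The model $\mathcal M(C)$ consists of all laws with
$$\|Q_0\|_v^*\le C/2,\qquad G_0\in\mathcal Q(C).$$
Thus $g_0\ge\delta:=1/(1+e^B)$. The squared error loss for $Q_0$ and the logistic loss for $G_0$ both satisfy (1), with constants depending only on $B$.

The target is $\psi_0=E_0Q_0(1,W)$. With $H_0=A/g_0(1\mid W)$, its canonical gradient in the nonparametric model is
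$$D^*=H_0(Y-Q_0)+Q_0(1,W)-\psi_0.$$

Let $G_n$ be the HAL-MLE of $G_0$ and put $H_n=A(1+e^{-G_n(W)})$. Following van der Laan (2019), define
$$Q_n^*=\arg\min\{P_n(Y-Q)^2:\ Q\in\mathcal Q(C),\ P_nH_n(Y-Q)=0\},\qquad \psi_n^*=P_nQ_n^*(1,W).\tag{3}$$
We call an estimator efficient if its error equals the empirical mean of the canonical gradient up to $o_P(n^{-1/2})$.

## 3 Linear approximation of the HAL basis

Let $k(d,\epsilon)$ be the smallest positive integer $k$ with the following property. For every probability measure $\mu$ on $[0,1]^d$, some subspace of $L^2(\mu)$ of dimension at most $k$ lies within distance $\epsilon$ of every $\phi_u$.

**Theorem 1** *There is an absolute constant $c_0$ such that, for all $d\ge1$, $\epsilon\in(0,1)$ and $\eta\in(0,1/2]$,*
$$\log k(d,\epsilon)\le d^{1/4+\eta}\,\{c_0\log(2d/\epsilon)\}^{61/\eta}.$$

The proof draws the knot $U$ independently of $X$ and approximates the matrix $I(X\ge U)$ by one of low rank. Lemma 2 reduces a problem on $s$ coordinates to at most about $(s/t)^{1/2}$ problems on $t$ coordinates, for dyadic values of $t$ much smaller than $s$. Lemma 3 combines their solutions with a polynomial of degree about $(s/t)^{1/4}$. All approximations take values in $[0,1]$, so rare events cause only small errors.

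In this section $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and subsets of $[s]=\{1,\dots,s\}$ are identified with vectors in $\{0,1\}^s$. We repeatedly use that independent random vectors satisfy
$$E\langle y,y'\rangle^m=\langle Ey^{\otimes m},Ey'^{\otimes m}\rangle.\tag{4}$$

### 3.1 Covering two independent random sets

The first lemma is a form of the sifting and positivity arguments of Kelley and Meka (2023). If conditioning cannot increase the norm of the mean by much, then the random vector behaves like its mean in inner products.

**Lemma 1** *Let $x$ be a random vector in $\{0,1\}^s$ with $\sigma=\|Ex\|\ge1$. Let $p\ge m\ge2$ be integers with $m$ even, and let $q\ge\max(16p,p^2\log s)$. Suppose that*
$$\|E(x\mid F)\|\le\sigma P(F)^{-1/q}\quad\text{whenever }P(F)>0.\tag{5}$$
*Put $v=Ex/\sigma$, $t=\langle x,v\rangle$ and $F^*=\{t\ge(1-4/q)\sigma\}$. On $F^*$ put $y=x/t-v$. Then*
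$$P(F^*)\ge1/2,\qquad \|E(y^{\otimes m}\mid F^*)\|\le5(m/p)^{m/2}.$$

**Proof:** Let $\tilde x$ be an independent copy of $x$. For $\mathbf i\in[s]^j$, let $F_{\mathbf i}$ be the event that $x_{i_1}=\dots=x_{i_j}=1$. By (4),
$$S_j:=E\langle x,\tilde x\rangle^j=\sum_{\mathbf i\in[s]^j}P(F_{\mathbf i})^2.$$
By (5) and Hölder's inequality,
$$S_{j+1}=\sum_{\mathbf i\in[s]^j}\|E(xI_{F_{\mathbf i}})\|^2\le\sigma^2\sum_{\mathbf i\in[s]^j}P(F_{\mathbf i})^{2-2/q}\le\sigma^2s^{j/q}S_j^{1-1/q}.$$
Since $\sigma\ge1$, induction gives $S_j\le(\sigma^2s^{p/q})^j$ for $j\le p$. Hence $S_p\le e\,\sigma^{2p}$.

Applying (5) to $F=\{t\ge\lambda\sigma\}$ gives $P(t\ge\lambda\sigma)\le\lambda^{-q}$. Because $Et=\sigma$,
$$E(1-t/\sigma)_+=E(t/\sigma-1)_+\le1/(q-1)\le2/q.$$
Markov's inequality now gives $P(F^*)\ge1/2$.

Write $x=tv+w$, with $w$ orthogonal to $v$. Expanding $\langle x,\tilde x\rangle=t\tilde t+\langle w,\tilde w\rangle$ yields
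$$S_p=\sum_{j=0}^p\binom pjE\{(t\tilde t)^{p-j}\langle w,\tilde w\rangle^j\}.$$
The $j$-th expectation equals $\|E(t^{p-j}w^{\otimes j})\|^2\ge0$. Keep only $j=m$. Its integrand is nonnegative, so we may restrict it to the event that both copies lie in $F^*$. There it equals $(t\tilde t)^p\langle y,\tilde y\rangle^m$. Since $(1-4/q)^{2p}\ge1/2$, we obtain
$$e\,\sigma^{2p}\ge\frac18\binom pm\sigma^{2p}\,\|E(y^{\otimes m}\mid F^*)\|^2.$$
Finally, $\binom pm\ge(p/m)^m$ and $8e<25$. □

From now on, $\ell$ is an integer exceeding a sufficiently large absolute constant.

**Lemma 2** *Let $s\le2^\ell$ and $\theta\in[1/s,1]$, and let $x,z$ be independent random subsets of $[s]$. There is a nonrandom collection $\mathcal C$ of nonempty subsets of $[s]$, with $\log|\mathcal C|\le\ell^5\theta^{-4}$, and there are subcollections $\mathcal I=\mathcal I(x)$ and $\mathcal J=\mathcal J(z)$ with the following properties.*

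*(i) Always, $\sum_{I\in\mathcal I}|I|^{1/2}\le\ell^2s^{1/2}$ and $\sum_{J\in\mathcal J}|J|^{1/2}\le\ell^2s^{1/2}$.*

*(ii) Outside an event of probability at most $2^{-\ell}$, $\mathcal I$ covers $x$, $\mathcal J$ covers $z$, and*
$$x\cap z=\emptyset\ \Longrightarrow\ |I\cap J|\le\theta s\quad\text{for all }I\in\mathcal I,\ J\in\mathcal J.$$

**Proof:** Put $m=4\ell$, $\beta=\theta/256$, $p=\lceil36m/\beta^2\rceil$ and $q=p^2\ell$.

*Construction.* We work on the finite support of $x$. Each outcome carries a residual set $x'\subset x$, initially $x$, and a list $\mathcal I$, initially empty.

We run phases $a=s,s/2,s/4,\dots$ as long as $a\ge4\sqrt s$. At the start of phase $a$, every outcome that has not been discarded has $|x'|\le a$. Let $\Omega_a$ be the current set of undiscarded outcomes with $|x'|>a/2$. If $P(\Omega_a)<2^{-q}$, discard these outcomes and end the phase. Otherwise perform the following step, update $\Omega_a$, and repeat.

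Choose a nonempty $F\subset\Omega_a$ maximizing $\|E(x'\mid F)\|\,P(F)^{1/q}$, and put $\sigma=\|E(x'\mid F)\|$. Comparison with $\Omega_a$ gives
$$\sigma P(F)^{1/q}\ge\frac a{4\sqrt s}\ge1.$$
Since $\sigma\le\sqrt s$, we have $P(F)\ge s^{-q/2}$. By maximality, the conditional law of $x'$ given $F$ satisfies (5). Lemma 1 supplies a nonnegative unit vector $v$ and an event $F^*\subset F$, with $P(F^*)\ge s^{-q/2}/2$, on which $\langle x',v\rangle\ge\sigma/2$.

Let $T=\{i:v_i\ge1/(16\sqrt s)\}$. On $F^*$,
$$\sum_{i\in T}v_ix_i'\ge\frac\sigma2-\frac a{16\sqrt s}\ge\frac a{16\sqrt s}.$$
Order $T$ so that $v_{(1)}\ge\dots\ge v_{(|T|)}$, put $v_{(|T|+1)}=0$, and let $I_j$ consist of the first $j$ indices. Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_{i\in T}v_ix_i'=\sum_j(v_{(j)}-v_{(j+1)})\,|x'\cap I_j|,$$
$$\sum_j(v_{(j)}-v_{(j+1)})\sqrt j=\sum_jv_{(j)}(\sqrt j-\sqrt{j-1})\le(1+\log s)^{1/2}\le\sqrt\ell.$$
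Hence each outcome in $F^*$ has an index $j$ with
$$|x'\cap I_j|\ge\frac{a\,|I_j|^{1/2}}{16\sqrt{s\ell}}.\tag{6}$$
For that outcome, add $I_j$ to $\mathcal I$ and replace $x'$ by $x'\setminus I_j$. This completes the step.

After the last phase, each undiscarded outcome has $|x'|<4\sqrt s$. Add these remaining elements to $\mathcal I$ as singletons. Construct $\mathcal J$ from $z$ in the same way, and let $\mathcal C$ consist of all singletons and all sets used.

*Counting.* A phase removes at most $a$ elements from any outcome. By (6), it therefore contributes at most $16\sqrt{s\ell}$ to $\sum|I|^{1/2}$. There are at most $\ell$ phases, which proves (i).

Every step removes at least one element from each outcome in its event $F^*$. Consequently
$$\sum_{\text{steps}}P(F^*)\le s,\tag{7}$$
and there are at most $2s^{1+q/2}$ steps. Each step uses at most $s$ sets. Thus $\log|\mathcal C|=O(q\ell)=O(\ell^4\theta^{-4})$, as required.

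*Overlaps.* Consider a step for $x$, with objects $v,y,F^*$ from Lemma 1, and a step for $z$, with objects $\bar v,\bar y,\bar F^*$. If sets produced by these steps have $|I\cap J|>\theta s$, then $\langle v,\bar v\rangle\ge\beta$ by the definition of $T$.

Fix a pair of steps with $\langle v,\bar v\rangle\ge\beta$ and condition on $F^*\times\bar F^*$. If $x$ and $z$ are disjoint, so are their residual sets, and hence $\langle v+y,\bar v+\bar y\rangle=0$. One of
$$\langle y,\bar v\rangle,\qquad\langle v,\bar y\rangle,\qquad\langle y,\bar y\rangle$$
then has absolute value at least $\beta/3$. By (4) and Lemma 1, their $m$-th moments sum to at most $35(m/p)^{m/2}$. So the conditional probability of disjointness is at most
$$35\left(\frac{9m}{p\beta^2}\right)^{m/2}\le35\cdot2^{-m}.$$
By (7), summing over pairs of steps gives probability at most $35s^22^{-m}$. Singletons cause no violation, because $\theta s\ge1$. Discarded outcomes have total probability at most $2\ell2^{-q}$. The sum of these two probabilities is at most $2^{-\ell}$. □

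### 3.2 A bounded approximation of low rank

We use the familiar fact that a conjunction of $N$ bits has an approximating polynomial of degree about $\sqrt N$ (Nisan and Szegedy, 1994). Its role is that of quantum search in the protocol of Buhrman et al. (1998).

**Lemma 3** *For real $N\ge1$ there is a polynomial $\pi_N$ of degree at most $2\ell\sqrt N$ that maps $[0,N]$ into $[0,1]$ and has the following property. For any list of at most $N$ pairs $f_i\in\{0,1\}$, $g_i\in[0,1]$,*
$$\Big|\prod_if_i-\pi_N\Big(\sum_i(1-g_i)\Big)\Big|\le2^{-\ell}+9\ell\sum_i|f_i-g_i|.$$

**Proof:** Let $b=\lceil2\sqrt N\rceil$. The identity
$$\pi(N\sin^2\omega)=\left(\frac{\sin b\omega}{b\sin\omega}\right)^2$$
defines a polynomial of degree $b-1$. It maps $[0,N]$ into $[0,1]$, equals $1$ at $0$, and is at most $1/4$ on $[1,N]$. Markov's inequality for polynomials, applied to $\pi-1/2$, gives $|\pi'|\le b^2/N\le9$ on $[0,N]$. Take $\pi_N=\pi^\ell$. It is $9\ell$-Lipschitz on $[0,N]$, and its error is at most $2^{-\ell}$ when all $g_i=f_i$. □

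The rank of a function on a finite product set means its rank as a matrix. Rank is subadditive, and it is submultiplicative under pointwise products. In particular, a polynomial of degree $b$ in a function of rank $R$ has rank at most $(1+R)^b$.

**Proposition 1** *Let $\eta\in(0,1/2]$, $\gamma=1/4+\eta$, $K=\ell^{5/\eta}$ and $D=K^{12}$. Let $1\le s\le2^\ell$ and $0\le r\le\ell$ be integers. Let $X,U$ be independent random vectors in $\{0,\dots,2^r-1\}^s$, and put $f=I(X\ge U)$. There is a function $g(X,U)$ with values in $[0,1]$ such that*
$$\log\operatorname{rank}g\le rDs^\gamma,\qquad E|f-g|\le rs2^{-\ell}.$$

**Proof:** We use induction on $s$ and, for fixed $s$, on $r$. If $r=0$ or $s\le D$, take $g=f$, whose rank is at most $2^{rs}$. Assume now that $r\ge1$ and $s>D$. Note that $K\ge\ell^{10}$.

*Factorization.* Let $h=2^{r-1}$. Apply Lemma 2 with $\theta=\ell^{-4}K^{-2}$ to
$$x=\{j:X_j<h\},\qquad z=\{j:U_j\ge h\}.$$
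Then $\log|\mathcal C|\le\ell^{21}K^8\le K^{10.1}$. Call a set large if it has more than $s/K$ elements, and small otherwise. By Lemma 2(i), each list has at most $\ell^2\sqrt K$ large sets.

Partition the sample space according to the two lists of large sets. The cells are product sets, so $X$ and $U$ remain independent on each cell. The logarithm of the number of cells is at most $2\ell^2\sqrt K\log(1+|\mathcal C|)\le D/2$.

For $I\subset[s]$, write $f_I$ for the indicator that $X_j\ge U_j$ for all $j\in I$. We define a function $f_0$ cell by cell. If some large $I\in\mathcal I$ and large $J\in\mathcal J$ have $|I\cap J|>\theta s$, put $f_0=0$.

On any other cell, let $S$ and $S'$ be the unions of the large sets in $\mathcal I$ and $\mathcal J$. Then
$$|S\cap S'|\le\ell^4K\theta s=s/K.$$
Define $X'$ and $U'$ by applying the same monotone map to $X_j$ and to $U_j$:
$$a\mapsto\min(a,h-1)\ \text{ if }j\in S,\qquad a\mapsto\max(a,h)-h\ \text{ if }j\notin S.$$
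These vectors lie in $\{0,\dots,2^{r-1}-1\}^s$. Put $f_0=I(X'\ge U')\,f_{S\cap S'}$.

We claim that, outside the exceptional event of Lemma 2,
$$f=f_0\prod_{I\in\mathcal I\text{ small}}f_I\prod_{J\in\mathcal J\text{ small}}f_J.\tag{8}$$
If $f=1$, then $x\cap z=\emptyset$. The cell is therefore of the second kind, and all factors equal $1$.

If $f=0$ and $f_0=1$, choose $j$ with $X_j<U_j$. Then $X_j'\ge U_j'$ and $j\notin S\cap S'$. There are two cases.

- If $j\notin S$, then $U_j\le h$. Hence $j\in x\setminus S$, and $j$ lies in a small member of $\mathcal I$.
- If $j\in S$, then $X_j\ge h-1$. Hence $j\in z\setminus S'$, and $j$ lies in a small member of $\mathcal J$.

In both cases a factor vanishes. This proves (8).

*The first factor.* On each cell of the second kind, apply the induction hypothesis under the conditional law to both factors of $f_0$, and multiply the results. Use zero on the other cells. This gives $g_0\in[0,1]$ with
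$$\log\operatorname{rank}g_0\le D/2+(r-1)Ds^\gamma+\ell D(s/K)^\gamma,$$
$$E|f_0-g_0|\le\{(r-1)+\ell/K\}\,s2^{-\ell}.$$

*The small sets.* For each small $I$ with $P(I\in\mathcal I)>0$, apply the induction hypothesis to $f_I$ conditionally on $\{I\in\mathcal I\}$. This event depends only on $X$, so independence is preserved. Call the result $g_I$.

For each $t=2^{-i}s/K\ge1$, $i\ge0$, let $\mathcal I_t$ consist of the members of $\mathcal I$ with $t/2<|I|\le t$. There are at most $\ell$ such values of $t$, and always $|\mathcal I_t|\le N_t:=\ell^2(2s/t)^{1/2}$. Approximate $\prod_{I\in\mathcal I_t}f_I$ by
$$\pi_{N_t}\Big(\sum_{I\in\mathcal I_t}(1-g_I)\Big)\in[0,1].$$
The argument is a sum over $I\in\mathcal C$ of $1-g_I$ multiplied by a function of $X$. Its rank is therefore at most $|\mathcal C|\{1+\exp(\ell Dt^\gamma)\}\le\exp(2\ell Dt^\gamma)-1$. The degree of $\pi_{N_t}$ is at most $3\ell^2(s/t)^{1/4}$. So this factor has log-rank at most
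$$6\ell^3Ds^{1/4}t^\eta\le6\ell^3K^{-\eta}Ds^\gamma=6\ell^{-2}Ds^\gamma.$$
Treat $\mathcal J$ in the same way, and let $g$ be the product of $g_0$ and these at most $2\ell$ factors.

*Totals.* We have
$$\log\operatorname{rank}g\le(r-1+1/2+\ell^{-4}+12/\ell)\,Ds^\gamma\le rDs^\gamma.$$
By Lemma 2(i), the small members of $\mathcal I$ have total size at most $\ell^2s/\sqrt K$. Hence
$$E\sum_{I\in\mathcal I\text{ small}}|f_I-g_I|\le\sum_{I\text{ small}}P(I\in\mathcal I)\,\ell|I|2^{-\ell}\le\frac{\ell^3s}{\sqrt K}2^{-\ell},$$
and likewise for $\mathcal J$. Errors of $[0,1]$-valued factors add at worst under multiplication. By (8) and Lemma 3,
$$E|f-g|\le\left(r-1+\frac\ell K+\frac{18\ell^4}{\sqrt K}+\frac{2\ell+1}s\right)s2^{-\ell}\le rs2^{-\ell}.\qquad\square$$

### 3.3 Proof of Theorem 1

Let $X\sim\mu$ and $M=\lceil4d/\epsilon^2\rceil$. For each coordinate $j$, group the thresholds $u_j\in[0,1]$ by the value of $\lfloor M\mu(X_j\ge u_j)\rfloor$, and choose one grid point from each nonempty group. Replacing every $u_j$ by its grid point changes $\phi_u$ on a set of probability at most $d/M$. The change is thus at most $\epsilon/2$ in $L^2(\mu)$.

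Replace $X_j$ by the number of grid points not exceeding it. The basis functions with knots on the grid then take the form $I(X\ge u)$, with $X,u\in\{0,\dots,M+1\}^d$. Choose an admissible $\ell\le c_0\log(2d/\epsilon)$ with $2^\ell\ge M+2$ and $\ell d2^{-\ell}\le\epsilon^2/8$.

Let $U$ be uniform on any nonempty set of grid knots, and apply Proposition 1 with $s=d$ and $r=\ell$. The functions $g(\cdot,u)$ span a space of dimension at most $\exp(\ell Dd^\gamma)$. Since $E(f-g)^2\le\epsilon^2/8$, at least half of the chosen basis functions lie within $\epsilon/2$ of this space. Remove their knots and repeat.

There are at most $2^{\ell d}$ grid knots, so none remains after $\ell d+1$ rounds. The sum of the resulting spaces has log-dimension at most
$$\log(\ell d+1)+\ell^{1+60/\eta}d^\gamma\le\ell^{61/\eta}d^\gamma.\qquad\square$$

## 4 Rate of convergence in growing dimension

For $n\ge2$ define
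$$\rho_n=\inf_{0<\epsilon<1}\left\{\frac{k(d,\epsilon)}n+C\epsilon\sqrt{\frac{d\log n}n}\right\}\ge\frac1n.$$
Under (2), take $\eta=\kappa/32$ and $\epsilon=\exp\{-3(\log n)^\alpha\}$ in Theorem 1. Since $(4-\kappa)(1/4+\eta)\le1-\kappa/8$ and $61\alpha/\eta<\kappa/8$, we get $k(d,\epsilon)=n^{o(1)}$. Therefore, for $n\ge n_0(\kappa)$,
$$\rho_n\le n^{-1/2}\exp\{-(\log n)^\alpha\}.\tag{9}$$

The next lemma combines offset symmetrization (Liang et al., 2015) with a projection argument of the kind used by Zhang (2013).

**Lemma 4** *Let $X=X(O)$ be any vector in $[0,1]^d$, and let $\mathcal F=\{f:\|f\|_v^*\le2C,\ \|f\|_\infty\le2B\}$. Suppose that $\zeta(o,0)=0$ and that $\zeta(o,\cdot)$ is $M$-Lipschitz on $[-2B,2B]$. For every $c>0$,*
$$E\sup_{f\in\mathcal F}\big\{|(P_n-P_0)\zeta(O,f(X))|-cP_0f(X)^2\big\}\lesssim\rho_n,$$
*with a constant depending only on $M$, $B$ and $c$.*

**Proof:** Since $0\in\mathcal F$, it suffices to treat $\zeta$ and $-\zeta$ separately, without absolute values. Put $\bar\zeta(o,y)=\zeta(o,y)+cy^2/2$, which has Lipschitz constant $M'=M+2cB$. The expression in braces equals
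$$(P_n-P_0)\bar\zeta(O,f(X))-\tfrac c2(P_n+P_0)f^2.$$
Replace $P_0$ by the empirical measure of an independent sample, and symmetrize with independent signs $\tau_i$. The expected supremum is at most
$$2E\sup_f\Big\{\frac1n\sum_i\tau_i\bar\zeta(O_i,f(X_i))-\frac c2P_nf^2\Big\}\le2E\sup_f\Big\{M'\langle\tau,f\rangle_n-\frac c2\|f\|_n^2\Big\},$$
where $\langle\cdot,\cdot\rangle_n$ is the empirical inner product. Here we used the following contraction inequality (Meir and Zhang, 2003). For $M'$-Lipschitz maps $\zeta_i$ and any function $b$,
$$E\sup_t\Big\{\sum_i\tau_i\zeta_i(t_i)+b(t)\Big\}\le E\sup_t\Big\{M'\sum_i\tau_it_i+b(t)\Big\}.$$

Condition on the data. Apply the definition of $k(d,\epsilon)$ to the empirical law of $X$, and let $\Pi$ be the orthogonal projection onto the resulting subspace of $\mathbb R^n$. Then
$$M'\langle\tau,f\rangle_n-\frac c2\|f\|_n^2\le\frac{M'^2}{2c}\|\Pi\tau\|_n^2+2M'C\max_u|\langle\tau,\phi_u-\Pi\phi_u\rangle_n|.$$
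We have $E\|\Pi\tau\|_n^2\le k(d,\epsilon)/n$. The maximum involves at most $(n+1)^d$ distinct variables, each sub-Gaussian with variance proxy $\epsilon^2/n$. Its expectation is thus $\lesssim\epsilon(d\log n/n)^{1/2}$. Now optimize over $\epsilon$. □

**Theorem 2** **Assumptions:** *Assume (1). Let $\mathcal Q_n\subset\mathcal Q(C)$ be any data dependent set, let $\hat Q_n$ minimize $P_nL(Q)$ over $\mathcal Q_n$, and let $\tilde Q_n$ be any member of $\mathcal Q_n$.*

**Conclusion:** *We have*
$$E\,d_0(\hat Q_n,Q_0)\lesssim\rho_n+E\,d_0(\tilde Q_n,Q_0).$$
*In particular, under (2), the HAL-MLE has $L^2(P_0)$-error $o_P(n^{-1/4})$, uniformly over covariate distributions.*

**Proof:** Let
$$Z=\sup_{Q\in\mathcal Q(C)}\big[|(P_n-P_0)\{L(Q)-L(Q_0)\}|-d_0(Q,Q_0)/2\big].$$
Apply Lemma 4 with $c=1/(2M_2)$ and $\zeta(O,y)=l(O,Q_0(X)+y)-l(O,Q_0(X))$, truncating the argument of $l$ to $[-B,B]$. By (1), $EZ\lesssim\rho_n$. Since $P_nL(\hat Q_n)\le P_nL(\tilde Q_n)$,
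$$\tfrac12d_0(\hat Q_n,Q_0)-Z\le\tfrac32d_0(\tilde Q_n,Q_0)+Z.$$
For the HAL-MLE, take $\tilde Q_n=Q_0$ and use (9). □

**Example:** Theorem 2 applies directly to $G_n$. For $Q_n^*$ we need a feasible function close to $Q_0$. Van der Laan (2019) moves $Q_0$ along the least favorable direction $H_n$. In growing dimension the variation norm of $H_n$ can be very large, so we shift the intercept instead.

Write $\xi=Y-Q_0(A,W)$ and $b_n=P_nH_n\xi/P_nH_n$, with $0/0=0$. Since $|b_n|\le1$, the function $Q_0+b_n$ is feasible in (3).

The weights $H_n$ do not depend on the outcomes, and they lie in $[1,1/\delta]$ on the $n_1$ treated observations. Given all $(A_i,W_i)$ with $n_1>0$, $b_n$ therefore has mean zero and variance at most $1/(\delta n_1)$. Since $E(n_1+1)^{-1}\le1/(n\delta)$, we get $Eb_n^2\lesssim1/n$.

Put $e_n=Q_n^*-Q_0$. Theorem 2 and positivity give
$$E\big[P\,e_n(0,W)^2+P\,e_n(1,W)^2+P(G_n-G_0)^2\big]\lesssim\rho_n\tag{10}$$
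for $P=P_0$. Lemma 4 with $\zeta(o,y)=y^2$ then gives (10) for $P=P_n$ as well.

## 5 Efficiency for the target parameter

Let $\sigma_0^2=P_0D^{*2}$ and $\sigma_n^2=P_nD_n^2$, where $D_n=H_n(Y-Q_n^*)+Q_n^*(1,W)-\psi_n^*$.

**Theorem 3** **Assumptions:** *Consider the T-HAL-MLE (3), and assume (2).*

**Conclusion:** *For $n\ge n_0(\kappa)$,*
$$\sup_{P_0\in\mathcal M(C)}E\,|\psi_n^*-\psi_0-P_nD^*|\lesssim n^{-1/2}\exp\{-(\log n)^\alpha\}.$$
*Moreover, $\sqrt n(\psi_n^*-\psi_0)/\sigma_n$ converges in distribution to $N(0,1)$, uniformly over the laws in $\mathcal M(C)$ whose $\sigma_0$ exceeds a fixed positive constant.*

**Proof:** The constraint in (3) gives the identity
$$\psi_n^*-\psi_0-P_nD^*=P_n(1-H_0)e_n(1,W)+P_n(H_n-H_0)\xi-P_n(H_n-H_0)e_n.\tag{11}$$
We bound the three terms in turn.

- For every fixed $f$, $P_0(1-H_0)f(1,W)=0$. Apply Lemma 4 with covariate $(1,W)$ and $\zeta=(1-H_0)y$.
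- For the second term, apply Lemma 4 with $\zeta=A\xi e^{-G_0(W)}(e^{-y}-1)$. This has mean zero whenever $y$ is a fixed function of $W$.
- The third term is $\lesssim P_n(G_n-G_0)^2+P_ne_n^2$ in absolute value.

Together with (10), these bounds show that each term has expected absolute value $\lesssim\rho_n$. The first claim now follows from (9).

All the variables involved are uniformly bounded. Thus (10) and the first claim imply $EP_n(D_n-D^*)^2\to0$, and so $\sigma_n^2-\sigma_0^2\to0$ in probability, uniformly. The Berry–Esseen theorem for $P_nD^*$ completes the proof. □

## 6 Efficiency for other parameters

Consider a parameter and its plug-in estimator,
$$\tilde\psi_0=P_0\Gamma\{W,Q_0(0,W),Q_0(1,W)\},\qquad\tilde\psi_n=P_n\Gamma\{W,Q_n^*(0,W),Q_n^*(1,W)\}.$$
Suppose that $\Gamma(w,\cdot,\cdot)$ is twice continuously differentiable on $[-B,B]^2$, and that it and its first two derivatives are bounded by a constant $M_3$. Let $\Gamma_a(W)$ be its derivative in the argument $Q(a,W)$, evaluated at $Q_0$. The Riesz representer and the canonical gradient are
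$$\tilde h(a,w)=\frac{\Gamma_a(w)}{g_0(a\mid w)},\qquad\tilde D^*=\tilde h\,\xi+\Gamma\{W,Q_0(0,W),Q_0(1,W)\}-\tilde\psi_0.$$

The proof below perturbs the true function inside the constraint set, as in Nickl (2007) and Qiu et al. (2021). The slack between $\|Q_0\|_v^*$ and $C$ plays the role of undersmoothing.

**Theorem 4** **Assumptions:** *Assume (2), $P_0\in\mathcal M(C)$ and $\|1/g_0(1\mid\cdot)\|_v^*\le C$.*

**Conclusion:** *The T-HAL-MLE (3) satisfies*
$$E\sup\big\{|P_nh(Y-Q_n^*)|:\ \|h\|_v^*\le C,\ \|h\|_\infty\le1\big\}\lesssim\rho_n.\tag{12}$$
*For each parameter as above with $\|\tilde h\|_v^*\le C$, and for $n\ge n_0(\kappa)$,*
$$E\,|\tilde\psi_n-\tilde\psi_0-P_n\tilde D^*|\lesssim n^{-1/2}\exp\{-(\log n)^\alpha\}.$$
*The constants depend only on $B$ and $M_3$.*

**Proof:** For $h$ as in (12), put $c_h=P_nH_nh/P_nH_n$, so that $|c_h|\le1$. Both functions
$$Q_0+b_n\pm(h-c_h)/4$$
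solve the constraint in (3). Their variation norm is at most $C/2+1+(C+1)/4\le C$, and their supremum norm is at most $B$. So both are feasible.

The feasible set is convex, hence $P_n(Y-Q_n^*)(Q-Q_n^*)\le0$ for each feasible $Q$. It follows that, simultaneously for all $h$,
$$|P_n(h-c_h)(Y-Q_n^*)|\le4\Delta_n,\qquad\Delta_n=P_n(\xi-e_n)(e_n-b_n).\tag{13}$$
Now $\Delta_n\le|P_n\xi e_n|+|b_nP_n\xi|+b_n^2/4$. Lemma 4 with $\zeta=\xi y$, together with (10) and $Eb_n^2\lesssim1/n$, gives $E\Delta_n\lesssim\rho_n$.

If $n_1=0$, then $c_h=0$ and (13) is already the bound we need. Otherwise take $h=\delta H_0$. This choice is admissible by submultiplicativity, and it has $c_h\ge\delta$. By (13) and the constraint,
$$|P_n(Y-Q_n^*)|\le4\Delta_n/\delta+|P_nH_0(Y-Q_n^*)|=4\Delta_n/\delta+|P_n(H_n-H_0)(\xi-e_n)|.$$
The last term was bounded in the analysis of (11). Substituting back into (13) proves (12).

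A Taylor expansion gives
$$\tilde\psi_n-\tilde\psi_0-P_n\tilde D^*=\sum_{a=0}^1P_n\Big\{1-\frac{I(A=a)}{g_0(a\mid W)}\Big\}\Gamma_a(W)e_n(a,W)-P_n\tilde h(Y-Q_n^*)+R_n,$$
where $|R_n|\lesssim\sum_aP_ne_n(a,W)^2$. Each summand has mean zero when $e_n$ is replaced by a fixed function, so Lemma 4 and (10) apply. The next term is controlled by (12), after dividing $\tilde h$ by $\max(1,M_3/\delta)$. The remainder is controlled by (10). Conclude with (9). □

**Example:** Submultiplicativity gives $\|e^{\pm G_0}\|_v^*\le\exp(\|G_0\|_v^*)$. Suppose that $3\{1+\exp(\|G_0\|_v^*)\}\le C$. Then the fit (3), targeted only at $E_0Q_0(1,W)$, is also efficient for $E_0Q_0(0,W)$ and for the average treatment effect. It is likewise efficient for each subgroup total $E_0\phi_u(W)Q_0(1,W)$, however many covariates define the subgroup.

## 7 Limits on the rate and on the dimension

Let $R(n,d)$ be the minimax value of $E\,P_0(\hat Q-Q_0)^2$ over all laws of $(X,Y)\in[0,1]^d\times\{0,1\}$ whose regression function has $\|Q_0\|_v^*\le1$. By Theorem 2, $\sqrt nR(n,d)\to0$ for $d\le(\log n)^{4-\kappa}$.

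An Arthur–Merlin protocol of cost $c$ for a Boolean function of pairs $(x,y)$ is a random union of at most $2^c$ product sets. Its indicator must agree with the function, at each pair, with probability at least $2/3$. Let $\mathrm{AM}(N)$ be the least cost for the inner product modulo $2$ on $\{0,1\}^N$. To our knowledge, proving a superlogarithmic lower bound for any explicit function remains open (see Babai et al., 1986; Göös et al., 2018).

**Theorem 5** *(a) If $d/\log n\to\infty$, then $R(n,d)\ge n^{-1/2-o(1)}$. If $d\ge\sqrt n$, then $R(n,d)\gtrsim n^{-1/2}$.*

*(b) If $\sqrt n\,R(n,\lfloor(\log n)^p\rfloor)\to0$ for some $p>1$, then $\mathrm{AM}(N)\ge(p-o(1))\log_2N$.*

**Proof:** Put $M=\lceil\sqrt n\rceil$. Suppose that, for some law $\mu$, there are orthonormal $\chi_1,\dots,\chi_M\in L^2(\mu)$ and knots $u_j$ with $\langle\phi_{u_j},\chi_j\rangle\ge\beta>0$. We claim that
$$R(n,d)\ge\beta^2/(512M).\tag{14}$$

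We use Assouad's argument. For $\tau\in\{0,1\}^M$, let $X\sim\mu$ and
$$Q_\tau=\frac12+\frac1{8M}\sum_j\tau_j\phi_{u_j}.$$
Flipping $\tau_j$ changes $\langle Q_\tau,\chi_j\rangle$ by at least $\Delta=\beta/(8M)$. The two laws of the sample have Kullback–Leibler divergence at most $1/15$, and hence total variation distance at most $1/2$. The two expected squared errors of $\langle\hat Q,\chi_j\rangle$ therefore average at least $\Delta^2/8$. Averaging over $\tau$ and applying Bessel's inequality proves (14).

(a) Let $\mu$ be uniform on $\{0,1\}^d$. For sets $S$ of size $b$, pair $\prod_{j\in S}x_j$ with $\prod_{j\in S}(2x_j-1)$. This gives $\beta=2^{-b}$. If $d/\log n\to\infty$, take $b=\lceil\log n/\log(d/\log n)\rceil=o(\log n)$, so that $\binom db\ge n$ for large $n$. If $d\ge\sqrt n$, take $b=1$.

(b) By averaging, a protocol of cost $c$ yields a fixed union of $D\le2^c$ sets $A_i\times B_i$ that is correct on at least two thirds of all pairs. Draw $x$ uniformly, and use the $N+D$ covariates $x$ and $I(x\notin A_i)$, $i\le D$.

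For each $y$, the function $\phi^y(x)=\prod_{i:y\in B_i}I(x\notin A_i)$ is a basis function. It indicates that $(x,y)$ lies outside the union. The functions $\chi_y(x)=(-1)^{x\cdot y}$ are orthonormal. For uniform $(x,y)$ we have $E\{(2\phi^y-1)\chi_y\}\ge1/3$ and $E\chi_y\ge0$.

Thus $\langle\phi^y,\chi_y\rangle$ averages at least $1/6$, and it is at least $1/12$ for at least $2^N/12$ values of $y$. By (14), $R(n,N+D)\gtrsim n^{-1/2}$ for $n=2^N$ and large $N$. Since $R$ is nondecreasing in $d$, the hypothesis forces $N+2^c>(N\log2)^p$ eventually. □

Part (a) shows that no estimator can improve on $n^{-1/2}$ by a power of $n$ once $d/\log n\to\infty$. The subpolynomial gain in (9) is nevertheless all that efficiency requires. Part (b) shows that extending the rate to every power of $\log n$ would imply $\mathrm{AM}(N)/\log N\to\infty$.

## 8 Discussion

Under bounded outcomes, strong positivity and the stated variation bounds, the T-HAL-MLE remains efficient with nearly $(\log n)^4$ covariates, with no restriction on their dependence or on the order of interactions. The approximating space of Theorem 1 appears only in the proofs, so the estimator does not need to know it.

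The critical dimension for the $n^{-1/4}$ rate is not determined here. We know only that it is at least $(\log n)^{4-o(1)}$ and at most $\sqrt n$. The constants in Theorem 1 are large, so the results give no numerical guidance at ordinary sample sizes. We also analyze the exact minimizer over all knots, with a deterministic bound $C$. Cross-validated bounds, reduced knot sets and computation are not covered.

## Appendix

### A Two consequences for Boolean functions

**Corollary 1** *(a) Fix any distribution on $\{0,1\}^d$ and let $S=d^{O(1)}$. A pairwise orthogonal family of $\pm1$-valued functions, each given by a disjunctive normal form with at most $S$ terms, has at most $\exp(d^{1/4+o(1)})$ members.*

*(b) Suppose that $\{(x,y)\in\{0,1\}^N\times\{0,1\}^N:x\cdot y\text{ is odd}\}$ is a union of $S=N^{O(1)}$ sets, each the complement of a union of at most $D$ product sets. Then $D\ge N^{4-o(1)}$.*

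**Proof:** Let $\chi_1,\dots,\chi_M$ be orthonormal functions on a probability space that carries $d$ covariates. Suppose that $|\langle\chi_j,\phi_{u_j}\rangle|$ averages at least $\beta$. Let $\Pi$ project onto an approximating space with error $\beta/2$. Then
$$|\langle\chi_j,\phi_{u_j}\rangle|\le\beta/2+\|\Pi\chi_j\|,\qquad\sum_j\|\Pi\chi_j\|^2\le k(d,\beta/2).$$
Consequently
$$M\le4k(d,\beta/2)/\beta^2.\tag{15}$$

(a) Use the $2d$ literals as covariates, so that every term is a basis function. A formula that is true with probability at most $1/4$ has inner product at least $1/2$ in absolute value with the constant. Otherwise one of its terms has probability at least $1/(4S)$, and the formula is constant on that term. Apply (15) with $\beta=1/(4S)$, followed by Theorem 1 with $\eta$ arbitrarily small.

(b) We may assume $D\le N^4$. One of the $S$ sets has density at least $1/(4S)$, and $(-1)^{x\cdot y}$ is constant on it. As in the proof of Theorem 5(b), its sections are basis functions of $D$ covariates. Thus (15) gives $2^N\le64S^2k(D,1/(8S))$, and Theorem 1 completes the proof. □

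For comparison, the polynomial threshold representation of Klivans and Servedio (2004) has exponent $1/3$, and that exponent is optimal for sign representations that do not depend on the distribution (Razborov and Sherstov, 2010). The closest result to (b) known to us is a size bound of order $N^3/(\log N)^5$, proved by Lokam (2003) for a more general class of depth-three formulas.
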